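\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\wJ}{\widetilde{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\title{On Deep Hierarchies of Bounded Tilted Losses:\\ Sample Complexity and a Threshold at Quadratic Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical tilting aggregates losses over nested groups, with a separate exponential tilt at each level. The result is a repeatedly nested expectation, and general estimators for such quantities have a cost that grows exponentially with the depth. We show that, for losses in $[0,1]$ and bounded tilts, the cost is controlled by the roughness of the tilt schedule. For every schedule, the number of samples needed to evaluate the objective to accuracy $\eps$, in the worst case over all depths and data sets, has growth exponent exactly $\max\{2,p\}$ in $1/\eps$. Here $p$ is the variation index of the schedule, the exponent is a limit superior, and a sample is a random data point from a group chosen by the algorithm. When $p<2$, the objective and its gradient (for bounded loss gradients) have an unbiased estimator whose variance and expected cost are independent of the depth. Stochastic gradient descent then attains its usual rates. When $2\le p<\infty$, we reach the optimal exponent by smoothing the schedule with complex tilts and extrapolating back. The matching lower bound for evaluation holds for all adaptive algorithms.
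\end{abstract}

\section{Introduction}

Tilted empirical risk minimization (TERM) replaces the average of the losses $f(x_i;\theta)$, $i\in[N]$, by $\frac1t\log(\frac1N\sum_ie^{tf(x_i;\theta)})$. Positive tilts emphasize large losses and negative tilts discount them. To pursue several goals together, \citet{li2023} nest this operation, for instance with a negative tilt inside each class and a positive tilt across classes. They point out that the nesting can continue to any depth, with one more tilt per level. Their convergence theorems concern a single level. This paper asks what the additional levels cost.

A \emph{hierarchy} of depth $D$ is a sequence of partitions of the data, each refining the one before. Level $0$ has one group and level $D$ consists of singletons. A group need not split at every level. Let $X$ be a uniformly random data point, and let $\E_l$ denote expectation given the level-$l$ group of $X$. For tilts $t_1,\dots,t_D$, the hierarchical TERM objective is
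\begin{equation}\label{eq:obj}
\wJ(\theta):=V_0,\qquad V_D:=f(X;\theta),\qquad V_{l-1}:=\frac1{t_l}\log\E_{l-1}\big[e^{t_lV_l}\big],
\end{equation}
where a zero tilt gives the conditional mean.

If all tilts agree, the hierarchy collapses to a single level. If they differ even slightly, \eqref{eq:obj} contains $D$ nonlinear functions of conditional expectations, each of which must be estimated from inner samples. We determine, for every bounded schedule of tilts, the exponent of the resulting cost when the depth is unrestricted.

\subsection{Perspectives on Nested Tilting}

\paragraph{Risk measures.} With levels read as time steps, \eqref{eq:obj} is the nested entropic risk of a total cost under time-varying risk aversion. \citet{sen2026} use it as a motivating instance of multistage conditional compositional optimization.

\paragraph{Monte Carlo methods.} For smooth links, nested sampling estimates a depth-$D$ nested expectation at cost $\eps^{-\Theta(D)}$ \citep{rainforth2018}. The multilevel estimator of \citet{syed2023} achieves $O(\eps^{-2})$ for each fixed $D$, with a constant that grows at least exponentially in $D$. Rounding a linear ramp of tilts to precision $\eps$ leaves order $1/\eps$ levels. So even for a ramp, such bounds are exponential in $1/\eps$.

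\paragraph{Machine learning.} Hierarchical TERM is a test problem for multi-level compositional solvers \citep{jiang2022}. The basic obstacle is that plugging minibatch averages into \eqref{eq:obj} biases the gradient.

\subsection{Motivating Examples}

The following consequences of our results hold for losses in $[0,1]$, uniformly over depths and data sets.

\textit{(a) From fairness to robustness.} Let the tilt decrease monotonically from $T$ at the coarsest level to $-T$ at the finest. Then $\Theta(\eps^{-2})$ samples are necessary and sufficient, as for an ordinary mean.

\textit{(b) Damped alternation.} Let $t_l=\tau+(-1)^ll^{-\alpha}$ with $\alpha>0$. The cost is $\Theta(\eps^{-2})$ for $\alpha>1/2$, although the total variation is infinite for $\alpha\le1$. For $\alpha\le1/2$ it is $\eps^{-1/\alpha+o(1)}$.

\textit{(c) Randomly drifting tilts.} Read the tilts off a path of fractional Brownian motion on $[0,1]$ with Hurst parameter $H$. Such a path has variation index $1/H$ almost surely, so the exponent is $\max\{2,1/H\}$. Brownian motion is the critical case.

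\subsection{Contributions}

A \emph{schedule} is a function $t$ from a nonempty subset of $\R$ to $[-T,T]$. A hierarchy \emph{follows} $t$ if $t_l=t(u_l)$ for some $u_1<\dots<u_D$.

\begin{definition}[Oscillation count and variation index]
Let $\nu(a)$ be the supremum of the integers $m\ge0$ for which there are points $u_1<u_1'\le u_2<u_2'\le\dots\le u_m<u_m'$ with $|t(u_i')-t(u_i)|\ge a$ for all $i$. The variation index is
\[
p(t):=\limsup_{a\to0}\frac{\log(1+\nu(a))}{\log(1/a)}\in[0,\infty].
\]
\end{definition}

Sorting increments by dyadic size shows that $p(t)$ is the infimum of those $p$ for which the sums $\sum_i|t(u_{i+1})-t(u_i)|^p$ over increasing sequences are bounded.

To take a \emph{sample}, an algorithm names a group. It receives a uniformly random point of that group, together with the loss of that point and the groups containing it. When gradients are estimated, it also receives the gradient of that loss. For a given hierarchy, consider the least expected number of samples with which $\wJ$ can be estimated to within $\eps$ with probability $2/3$, in the worst case over losses in $[0,1]$. Let $S_t(\eps)$ be the supremum of this number over all hierarchies that follow $t$.

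\begin{theorem}[Sample complexity of every schedule]\label{thm:main}
For every bounded schedule $t$,
\[
\limsup_{\eps\to0}\frac{\log S_t(\eps)}{\log(1/\eps)}=\max\{2,p(t)\}.
\]
Moreover, $S_t(\eps)=\Theta(\eps^{-2})$ holds if $\nu(a)=O(a^{-2}\log^{-5}(1/a))$ as $a\to0$, and only if $\nu(a)=O(a^{-2}\log^{3}(1/a))$.
\end{theorem}

The proof has three parts. Below the threshold, an exact multiscale identity gives an unbiased estimator of constant variance and constant expected cost (Theorem~\ref{thm:unbiased}). Above it, we run the same estimator on a smoothed complex schedule and apply Cauchy's formula (Theorem~\ref{thm:rough}). Finally, $m$ oscillations of size $a$ can hide a change of order $a$ in the objective from any algorithm that takes $o(m/\log^3m)$ samples (Theorem~\ref{thm:lower}). The estimators also return gradients, and so give solvers whose guarantees do not depend on the depth (Corollary~\ref{cor:sgd}).

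\paragraph{Outline.} Section~\ref{sec:properties} develops the properties of the objective. Section~\ref{sec:solving} gives the algorithms, and Section~\ref{sec:lower} gives the lower bounds. Related work and limitations are discussed in Sections~\ref{sec:related} and~\ref{sec:discussion}. The longer proofs are in the appendix.

\section{Hierarchical TERM: Properties and Interpretations}\label{sec:properties}

\subsection{Assumptions}

\begin{assumption}[Boundedness]\label{as:bounded}
The tilts satisfy $|t_l|\le T$. The losses are differentiable in $\theta\in\R^d$, with $0\le f\le1$ and $\|\nabla_\theta f\|\le1$.
\end{assumption}

This assumption is in force throughout. To estimate values alone, treat the losses as constant in $\theta$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $T$. No constant depends on $D$, $N$ or $d$.

For $s,x\in\C$ let $\varphi_s(x):=(e^{sx}-1)/s$, with $\varphi_0(x)=x$. We will use the identities
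\begin{align}
\varphi_s(x+y)&=\varphi_s(x)+e^{sx}\varphi_s(y),\label{eq:add}\\
\varphi_s(x)-\varphi_{s'}(x)&=(s-s')\,x^2\,\psi_{s,s'}(x),\qquad
\psi_{s,s'}(x):=\int_0^1\!\!\int_0^1u\,e^{(s'+v(s-s'))ux}\,du\,dv.\label{eq:change}
\end{align}
Write $\Delta_l:=V_l-V_{l-1}$. The recursion \eqref{eq:obj} says that $\E_{l-1}\varphi_{t_l}(\Delta_l)=0$. The \emph{tilted law} $\pi$ of $X$ has density $\prod_le^{t_l\Delta_l}$, and we denote its conditional expectations by $\E_l^\pi$.

\subsection{General Properties}

However deep the hierarchy is, the values move by only a bounded amount in mean square.

\begin{lemma}[Bounded energy]\label{lem:real}
For all $l$, we have $|\E_{l-1}\Delta_l|\le C\,\E_{l-1}\Delta_l^2$ and $\E_l\sum_{k>l}\Delta_k^2\le C$. Both bounds also hold under $\pi$.
\end{lemma}

\begin{proof}
We have $\E_{l-1}\varphi_{t_l}(\Delta_l)=0$ and $\E^\pi_{l-1}\varphi_{-t_l}(\Delta_l)=0$, and all $V_l$ lie in $[0,1]$. Comparing with $\varphi_0$ through \eqref{eq:change} gives the first bound. Comparing with $\varphi_{T+1}$ and using \eqref{eq:add} gives, under either law,
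\[
\E_{k-1}[\varphi_{T+1}(V_k)-\varphi_{T+1}(V_{k-1})]\ge c\,\E_{k-1}\Delta_k^2 .
\]
The left sides telescope.
\end{proof}

We carry values and gradients together. A \emph{jet} is a pair $Y=(y,\dot y)\in\C\times\C^d$, with the Euclidean norm. Jets multiply by the product rule, so $\|YY'\|^2\le2\|Y\|^2\|Y'\|^2$. For holomorphic $F$, put $F(Y):=(F(y),F'(y)\dot y)$. Let $U_l:=(V_l,\nabla_\theta V_l)$, so that $U_0=(\wJ,\nabla\wJ)$.

\begin{lemma}[Complex tilts]\label{lem:complex}
There is $a_0=a_0(T)\in(0,1]$ with the following property. For every $t\in[-T,T]^D$, the jets $U_l$ extend holomorphically to all tilts $s\in\C^D$ with $\|s-t\|_\infty<a_0$. For these tilts:
\begin{enumerate}
\item[(i)] $\varphi_{s_l}(U_{l-1})=\E_{l-1}\varphi_{s_l}(U_l)$;
\item[(ii)] $|V_l(s)-V_l(t)|\le C\|s-t\|_\infty$ and $\|U_l\|\le C$;
\item[(iii)] $\E_l\sum_i\|U_{k_i}-U_{k_{i-1}}\|^2\le C$ for any levels $l\le k_0<k_1<\cdots$.
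\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:properties}. The important point is that the radius $a_0$ does not shrink with the depth.

\subsection{Interpretation: One Flat Tilt Plus Squared Increments}

Consider tilts $s$ as in Lemma~\ref{lem:complex}. Suppose $s=\sum_{n\ge0}h_n$, with finitely many nonzero terms. Here $\cP_0,\cP_1,\dots$ are successively finer partitions of $\{1,\dots,D\}$ into intervals, and $h_n\in\C^D$ is constant on each interval of $\cP_n$.

Fix a level $l$, and let $r$ be the last level of the interval of $\cP_0$ that contains $l$. Let $\cQ_n$ be the restriction of $\cP_n$ to $\{l+1,\dots,r\}$. Intervals from different generations $n$ are treated as distinct. For $I=\{i+1,\dots,j\}$ write $I^-=i$, $I^+=j$ and $\Delta_IU=U_j-U_i$.

Give the interval in $\cQ_0$ the reference tilt $\sigma_I=s_l$. For $I\in\cQ_n$ with $n\ge1$, let $\sigma_I$ be the value of $h_0+\dots+h_n$ on $I$. Let $\hat I\in\cQ_{n-1}$ be its parent, and let $I_k\in\cQ_k$ be its ancestors, with $I_n=I$. Define
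\[
d_I:=\sigma_{\hat I}-\sigma_I,\qquad \psi_I:=\psi_{\sigma_{\hat I},\sigma_I},\qquad L_I:=\sigma_IU_{I^-}+\sum_{k=1}^nd_{I_k}U_{I_k^-}.
\]

\begin{lemma}[Multiscale identity]\label{lem:identity}
With this notation,
\begin{equation}\label{eq:identity}
\varphi_{s_l}(U_{l-1})=\E_{l-1}\Big[\varphi_{s_l}(U_r)-\sum_{n\ge1}\sum_{I\in\cQ_n}d_I\,e^{L_I}\,\psi_I(\Delta_IU)\,(\Delta_IU)^2\Big].
\end{equation}
\end{lemma}

\begin{proof}
If $l=r$, this is Lemma~\ref{lem:complex}(i). Otherwise, for $I\in\cQ_n$ and $n\ge0$, put $\omega_I=\exp(\sum_{k=1}^nd_{I_k}U_{I_k^-})$ and
\[
A_I=\omega_I\big(\varphi_{\sigma_I}(U_{I^+})-\varphi_{\sigma_I}(U_{I^-})\big).
\]
For $n\ge1$, \eqref{eq:add} gives $A_I=e^{L_I}\varphi_{\sigma_I}(\Delta_IU)$. Splitting the difference in $A_{\hat I}$ over the children $I$ of $\hat I$ gives $A_{\hat I}=\sum_Ie^{L_I}\varphi_{\sigma_{\hat I}}(\Delta_IU)$. By \eqref{eq:change},
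\[
\sum_{I\in\cQ_{n-1}}A_I-\sum_{I\in\cQ_n}A_I=\sum_{I\in\cQ_n}d_Ie^{L_I}\psi_I(\Delta_IU)(\Delta_IU)^2.
\]
Sum over $n$ and apply $\E_{l-1}$. Generation $0$ contributes $\E_{l-1}\varphi_{s_l}(U_r)-\varphi_{s_l}(U_{l-1})$. For large $n$, the tilts equal $\sigma_I$ throughout each $I\in\cQ_n$, so $\varphi_{\sigma_I}(U_k)$ is a martingale for $I^-\le k\le I^+$. Since $\omega_I$ is determined at level $I^-$, these $A_I$ have conditional mean zero.
\end{proof}

The identity explains the threshold. Suppose a generation has $m$ intervals with $|d_I|\le b$. Sampling one interval and multiplying by $m$ gives a second moment of order $m^2b^2$ if the squared increment is estimated with constant noise. But the squared increments have a bounded sum in expectation. If the noise can be made proportional to the increment, the second moment drops to order $mb^2$, which is the scale of the quadratic variation.

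\section{Solving Hierarchical TERM}\label{sec:solving}

\subsection{Unbiased Estimation Below the Threshold}

We need two ways of transforming unbiased estimates. The second gives noise proportional to the increment, at a logarithmic price.

\begin{lemma}[Power series and squares]\label{lem:tools}
Suppose we can draw independent copies of a random jet $\hat Y$, with scalar part $\hat y$, such that $\E\hat Y=Y$ and $\E\|\hat Y\|^2\le M$.
\begin{enumerate}
\item[(a)] Let $F(x)=\sum_k\alpha_kx^k$ with $|\alpha_k|\le A\rho^{-k}$. Suppose $\E|\hat y|^2\le(1-\gamma)^2\rho^2$ for some $\gamma\in(0,1)$. Then $F(Y)$ has an unbiased estimator whose second moment and expected number of copies are bounded by a continuous function of $(A,\rho,\gamma,M)$.
\item[(b)] For each integer $J\ge1$, the jet $Y^2$ has an unbiased estimator with second moment at most $C_M(\|Y\|^2+4^{-J})$. It uses at most $C_MJ^2$ copies in expectation. Here $C_M$ depends only on $M$.
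\end{enumerate}
\end{lemma}

Suppose that $|\cP_n|\le m_n$ for nondecreasing integers $m_n$, and that $\|h_n\|_\infty\le b_n$ for $n\ge1$. Put
\[
\ell_n:=\log_2(2m_n),\qquad \kappa:=\sum_{n\ge1}b_n\sqrt{m_n}\,\ell_n .
\]
Let $b_1':=b_1+\sum_{k\ge1}b_k$, and let $b_n':=b_n$ for $n\ge2$. Then $|d_I|\le b_n'$ on $\cQ_n$, and $\sum_nb_n'\sqrt{m_n}\,\ell_n\le2\kappa$. Algorithm~\ref{alg} samples the right side of \eqref{eq:identity} and inverts $\varphi_{s_l}$. It obtains every estimate of a deeper jet from a fresh recursive call.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{a group at level $l-1$ (at level $D$, one sample gives the exact jet)}
\textbf{One estimate of} $\varphi_{s_l}(U_{l-1})$:\;
\Indp
sample a point $X$ of the group, and estimate $\varphi_{s_l}(U_r)$ at $X$\;
select generation $n\ge1$ with probability $p_n=b_n'\sqrt{m_n}/\ell_n$, or else select none\;
select each $I\in\cQ_n$ with probability $1/m_n$, or else select none\;
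\If{an interval $I$ was selected}{
independently estimate $e^{L_I}$ and $\psi_I(\Delta_IU)$ at $X$ by Lemma~\ref{lem:tools}(a), and $(\Delta_IU)^2$ by Lemma~\ref{lem:tools}(b) with $J=\lceil\ell_n\rceil$\;
subtract $m_nd_I/p_n$ times their product\;
}
\Indm
\textbf{Output:} an estimate of $U_{l-1}$ with variance at most $1$, formed from independent estimates of $\varphi_{s_l}(U_{l-1})$ by averaging and Lemma~\ref{lem:tools}(a)\;
\caption{Multiscale estimator for hierarchical TERM}\label{alg}
\end{algorithm}

\begin{proposition}[Cost of the recursion]\label{prop:core}
After decreasing $a_0(T)$ if necessary, there is $\kappa_0=\kappa_0(T)>0$ such that the following holds. Suppose $\|s-t\|_\infty<a_0$ for a given $t\in[-T,T]^D$, and $\kappa\le\kappa_0$. Then Algorithm~\ref{alg} estimates $U_0(s)$ without bias, with variance at most $1$, from at most $C^{m_0}$ samples in expectation.
\end{proposition}

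Lemma~\ref{lem:tools} and Proposition~\ref{prop:core} are proved in Appendix~\ref{app:solving}. To apply them, we decompose the given real tilts $t_1,\dots,t_D$.

For each $n\ge0$, scan the levels in order. Start a new interval whenever the tilt differs by at least $2^{-n}$ from the first tilt of the current interval. This makes at most $\nu(2^{-n})$ cuts. Let $t^{(n)}$ equal the first tilt on each interval, and let $\mathcal R_n$ be the partition formed by the cuts of the scans $0,\dots,n$. Then $t^{(n)}=t$ for large $n$, and
\begin{equation}\label{eq:scan}
\|t^{(n)}-t^{(n-1)}\|_\infty\le3\cdot2^{-n},\qquad |\mathcal R_n|\le1+\sum_{k=0}^n\nu(2^{-k}).
\end{equation}

\begin{theorem}[Unbiased estimation at any depth]\label{thm:unbiased}
Under Assumption~\ref{as:bounded}, suppose $\nu(a)\le Ka^{-2}(\log_2(2/a))^{-5}$ for $0<a\le1$. Then $(\wJ,\nabla\wJ)$ has an unbiased estimator whose second moment and expected number of samples are bounded in terms of $T$ and $K$ alone.
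\end{theorem}

\begin{proof}
By \eqref{eq:scan}, $|\mathcal R_n|\le M_n:=1+\sum_{k\le n}\lfloor K4^k(k+1)^{-5}\rfloor=O_K(4^n(n+1)^{-5})$. Hence
\[
3\cdot2^{-n}\sqrt{M_n}\log_2(2M_n)=O_K\big((n+1)^{-3/2}\big).
\]
Choose $n_0=n_0(T,K)$ so that the sum of these terms over $n>n_0$ is at most $\kappa_0$. Apply Proposition~\ref{prop:core} with $s=t$, $\cP_n=\mathcal R_{n_0+n}$, $h_0=t^{(n_0)}$ and $h_n=t^{(n_0+n)}-t^{(n_0+n-1)}$.
\end{proof}

\subsection{Rough Schedules via Complex Tilts}

For rougher schedules the series in the last proof diverges. We damp its $n$-th term by $z^n$. For small $|z|$ the objective can be estimated at constant cost. It also remains holomorphic beyond $|z|=1$, so we can recover its value at $z=1$.

\begin{theorem}[Estimation above the threshold]\label{thm:rough}
Under Assumption~\ref{as:bounded}, suppose $\nu(a)\le Ka^{-p}$ for $0<a\le1$, where $p\ge2$. Let $q>p$. For every $\eps\in(0,1)$, there is an estimator of $(\wJ,\nabla\wJ)$ with bias at most $\eps$ and second moment at most $C'\eps^{2-q}$. It uses at most $C'$ samples in expectation, where $C'=C'(T,K,p,q)$.
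\end{theorem}

\begin{proof}
Choose $\eta\in(0,1)$ with $(p-2+2\eta)/(1-\eta)\le q-2$. Put $R=2^{1-\eta}>1$ and $\varrho=2^{1-p/2-\eta}<1$. Consider the polynomial
\[
s(z):=t^{(n_0)}+\sum_{n>n_0}z^n\big(t^{(n)}-t^{(n-1)}\big),\qquad s(1)=t.
\]
We choose $n_0=n_0(T,K,p,\eta)$ large enough to meet two requirements.

First, for $|z|\le R$ we require $\|s(z)-t^{(n_0)}\|_\infty\le3\sum_{n>n_0}2^{-\eta n}<a_0$. Lemma~\ref{lem:complex} and Cauchy's estimate then give
\[
U_0(s(z))=\sum_{n\ge0}u_nz^n,\qquad \|u_n\|\le CR^{-n}.
\]

Second, for $|z|=\varrho$, the $n$-th term of $s(z)$ has size at most $3(\varrho/2)^n$, while $|\mathcal R_n|=O_{K,p}(2^{pn})$. With $\cP_n=\mathcal R_{n_0+n}$ this gives $\kappa=O_{K,p}(\sum_{n>n_0}n2^{-\eta n})$, and we require $\kappa\le\kappa_0$. Proposition~\ref{prop:core} then supplies an unbiased estimator $\hat U(z)$ of $U_0(s(z))$, with second moment and expected cost at most $C'$.

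Draw $Z$ uniformly from the circle $|z|=\varrho$, and return the real part of
\[
\hat U(Z)\sum_{n=0}^{n_1}Z^{-n}.
\]
This product has mean $\sum_{n\le n_1}u_n$, which is within $C'R^{-n_1}$ of the real jet $U_0(t)$. Its second moment is at most $C'\varrho^{-2n_1}$. Take the least $n_1\ge0$ for which the bias bound is at most $\eps$. Then
\[
\varrho^{-2n_1}=(R^{n_1})^{(p-2+2\eta)/(1-\eta)}\le C'\eps^{2-q},
\]
after enlarging $C'$.
\end{proof}

\subsection{First-Order Stochastic Methods}

\begin{corollary}[Minimization at any depth]\label{cor:sgd}
Under Assumption~\ref{as:bounded}, the following bounds on the expected number of samples hold, with constants independent of $D$, $N$ and $d$.
\begin{enumerate}
\item[(a)] Let the tilts be nonnegative and the losses convex on a closed convex set of diameter at most $1$. Projected SGD finds a point with expected suboptimality at most $\eps$. It uses $O(\eps^{-2})$ samples under the hypothesis of Theorem~\ref{thm:unbiased}, and $O(\eps^{-q})$ samples under that of Theorem~\ref{thm:rough}.
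\item[(b)] Let the tilts have arbitrary signs, and let the losses be $C^2$ on $\R^d$ with $\|\nabla^2f\|\le\beta$. Under the hypothesis of Theorem~\ref{thm:unbiased}, SGD finds $\theta$ with $\E\|\nabla\wJ(\theta)\|^2\le\eps^2$ from $O(\eps^{-4})$ samples.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) A tilted mean with nonnegative tilt is convex and nondecreasing in its arguments, so $\wJ$ is convex. Suppose the gradient estimates have bias at most $b$ and second moment at most $M$. The usual expansion of $\|\theta_{j+1}-\theta^*\|^2$ \citep{nemirovski2009} bounds the expected error of the average of $k$ iterates, with step size $\lambda$, by $1/(2\lambda k)+\lambda M/2+b$. Take $\lambda=(Mk)^{-1/2}$, $b\le\eps/2$ and $k=\lceil4M/\eps^2\rceil$.

(b) Put $G_l=\nabla V_l$. Differentiating \eqref{eq:obj} shows that $G_l$ is a martingale under $\pi$, and that
\[
\nabla^2\wJ=\E^\pi\Big[\nabla^2f+\sum_lt_l(G_l-G_{l-1})(G_l-G_{l-1})^\top\Big].
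\]
Hence $\|\nabla^2\wJ\|\le\beta+T$. Since $0\le\wJ\le1$, the descent inequality \citep{ghadimi2013} bounds the average of $\E\|\nabla\wJ\|^2$ over $k$ iterates by $1/(\lambda k)+\lambda(\beta+T)M/2$. Take $\lambda=k^{-1/2}$ and return a random iterate.
\end{proof}

\section{Lower Bounds and the Exact Exponent}\label{sec:lower}

\begin{theorem}[Oscillations force samples]\label{thm:lower}
For every schedule bounded by $T$, we have $S_t(\eps)\ge c\,\eps^{-2}$ for $\eps\le c$. If $\nu(a)\ge m$ for an integer $m\ge1$, then
\[
S_t(ca)\ge\frac{c\,m}{\log^3(2m)}.
\]
Both bounds hold for losses in $\{0,1\}$, even if the algorithm knows the hierarchy and may adaptively inspect any data points it likes.
\end{theorem}

In the hard instances, the losses depend on a random walk that takes one step during each oscillation. All steps occur at the first levels of the oscillations, or all occur at the last levels. The two cases have values that differ by order $a$, but few samples cannot reveal where the steps occur. Appendix~\ref{app:lower} gives the proof.

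\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $q>\max\{2,p(t)\}$, and choose $p$ strictly between these two numbers. Then $\nu(a)\le Ka^{-p}$ on $(0,1]$ for some $K$. Average $O(\eps^{-q})$ independent runs of Theorem~\ref{thm:rough} with bias $\eps/2$. Chebyshev's inequality gives $S_t(\eps)=O(\eps^{-q})$.

Conversely, the exponent is at least $2$ by Theorem~\ref{thm:lower}. If $0<p<p(t)$, then $\nu(a)\ge a^{-p}$ for arbitrarily small $a$. Theorem~\ref{thm:lower} then shows that the exponent is at least $p$.

The sufficient condition for the rate $\eps^{-2}$ follows by averaging runs of Theorem~\ref{thm:unbiased}. If that rate holds, Theorem~\ref{thm:lower} shows that $m/\log^3(2m)=O(a^{-2})$ for all $1\le m\le\nu(a)$. This gives the necessary condition.
\end{proof}

\section{Related Approaches}\label{sec:related}

\paragraph{Dependence on depth.} The closest estimators are those of \citet{syed2023} and \citet{sen2026}, which allow much more general links than tilted means. Several works reduce the dependence on depth under other structure. \citet{chen2018} solve optimal stopping in time polynomial in the horizon at fixed accuracy. \citet{beck2020} apply multilevel Picard methods to iterated expectations with Lipschitz nonlinearities. \citet{zhang2025} obtain cost linear in the horizon for convex multistage programs at fixed accuracy per stage. \citet{grill2019} use the smoothness of log-sum-exp for discounted planning. We know of no earlier characterization of the cost of \eqref{eq:obj} in terms of its schedule.

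\paragraph{Tools from other fields.} Several of our ingredients are borrowed. Random truncation of a series and Russian roulette are standard in unbiased simulation \citep{mcleish2011,rhee2015}. The refinement in Lemma~\ref{lem:identity} is in the spirit of \citet{young1936}, and the gain from exponent $1$ to exponent $2$ parallels stochastic sewing \citep{le2020}. Lemma~\ref{lem:complex} is a discrete, complex version of the small-data argument of \citet{tevzadze2008} for quadratic backward equations. Truncating the Taylor series of a log-partition function in a complex domain is the basis of the method of \citet{barvinok2016}. The lower bound uses the heavy--light decomposition of \citet{sleator1983}.

\section{Discussion and Conclusion}\label{sec:discussion}

For bounded losses and bounded tilts, adding levels to hierarchical TERM does not change the Monte Carlo rate as long as the schedule has variation index below two. Beyond that point, the variation index itself is the optimal exponent for evaluation.

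The results have limitations. The constants are large: our bound is exponential in the number of coarse intervals, which itself grows rapidly with $T$. We therefore make no claim of practical speed. We count samples only, and the hard instances have very large data sets. The lower bounds concern evaluation, and minimization may have a smaller exponent when $p(t)>2$. Finally, the two conditions in Theorem~\ref{thm:main} differ by a logarithmic factor. It remains open whether finite quadratic variation is exactly equivalent to the rate $\eps^{-2}$.

\appendix

\section{Properties and Interpretations (Proofs)}\label{app:properties}

We will use the following identity under both laws. Let $Y_k$ be a vector determined at level $k$, let $\delta_k=Y_k-Y_{k-1}$, and let $y$ be determined at level $i$. Expanding the square gives
\begin{equation}\label{eq:square}
\E_i\|Y_j-y\|^2=\|Y_i-y\|^2+\E_i\sum_{k=i+1}^j\Big(\|\delta_k\|^2+2\operatorname{Re}\langle Y_{k-1}-y,\E_{k-1}\delta_k\rangle\Big).
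\end{equation}

\paragraph{Proof of Lemma~\ref{lem:complex}.}
In this proof $V_l$, $\Delta_l$ and $\pi$ refer to the real tilts $t$. We also allow a complex perturbation $W_D$ of the losses. Suppose $\|s-t\|_\infty\le a$ and $|W_D|\le a$, where $a\le a_0$. Define
\[
W_{l-1}:=\varphi_{s_l}^{-1}\big(\E_{l-1}\varphi_{s_l}(\Delta_l+W_l)\big),\qquad \varphi_s^{-1}(\mu):=\sum_{k\ge1}\frac{(-s)^{k-1}\mu^k}{k}.
\]

\emph{Values.} We show by backward induction that $W_l$ is well defined and $|W_l|\le\Lambda a$, for a constant $\Lambda\ge1$ chosen below. Assume this at all levels $k\ge l$. Since $\E_{l-1}\varphi_{t_l}(\Delta_l)=0$, the argument of $\varphi_{s_l}^{-1}$ is $O(\Lambda a)$. If $\Lambda a_0$ is small, $W_{l-1}$ is therefore defined, and $|W_k|\le C_1\Lambda a\le1$ for all $k\ge l-1$.

Let $\delta_k=W_k-W_{k-1}$. By \eqref{eq:add}, for $k\ge l$,
\begin{align*}
0=\E_{k-1}\varphi_{s_k}(\Delta_k+\delta_k)
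=\E^\pi_{k-1}\delta_k+\E_{k-1}\Big[&(\varphi_{s_k}-\varphi_{t_k})(\Delta_k)+(e^{s_k\Delta_k}-e^{t_k\Delta_k})\delta_k\\
&+e^{s_k\Delta_k}\big(\varphi_{s_k}(\delta_k)-\delta_k\big)\Big].
\end{align*}
The three terms in brackets are $O(a\Delta_k^2)$, $O(a|\Delta_k||\delta_k|)$ and $O(|\delta_k|^2)$. The one-step density $e^{t_k\Delta_k}$ lies in $[e^{-T},e^T]$, so
\begin{equation}\label{eq:drift}
|\E^\pi_{k-1}\delta_k|\le C_2\,\E^\pi_{k-1}\big(a\Delta_k^2+|\delta_k|^2\big).
\end{equation}
Put $A=\E^\pi_{l-1}\sum_{k\ge l}\Delta_k^2$ and $B=\E^\pi_{l-1}\sum_{k\ge l}|\delta_k|^2$. Lemma~\ref{lem:real} gives $A\le C_3$. By \eqref{eq:square} with $y=0$,
\[
B\le a^2+2C_1C_2\Lambda a\,(aA+B).
\]
If $4C_1C_2\Lambda a_0\le1$, it follows that $B\le2a^2+aA$. Summing \eqref{eq:drift} now gives
\[
|W_{l-1}|\le a+C_2(aA+B)\le\big(1+2C_2(C_3+1)\big)a.
\]
The constants $C_1,C_2,C_3$ depend only on $T$. Set $\Lambda=1+2C_2(C_3+1)$, and then choose $a_0$ small enough. This closes the induction.

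The functions $V_l(s):=V_l+W_l$ are holomorphic in $(s,W_D)$. They satisfy $\varphi_{s_l}(V_{l-1}(s))=\E_{l-1}\varphi_{s_l}(V_l(s))$, and so agree with \eqref{eq:obj} for real arguments.

\emph{Gradients.} For a real unit vector $u$, take $W_D=\zeta\,u^\top\nabla f$. Define $G_l\in\C^d$ by requiring that $u^\top G_l$ be the derivative of $V_l(s)$ at $\zeta=0$. For real $s$ this is the gradient. Cauchy's estimate on $|\zeta|<a_0$ gives $|u^\top G_l|\le\Lambda$, and hence $\|G_l\|\le2\Lambda$. From now on set $W_D=0$ and $U_l=(V_l(s),G_l)$. We have proved (ii), and differentiating the recursion in $\zeta$ gives (i).

\emph{Energy.} We now work under the untilted law. By \eqref{eq:drift} and $|e^{t_k\Delta_k}-1|\le C|\Delta_k|$,
\[
|\E_{k-1}\delta_k|\le C\,\E_{k-1}(\Delta_k^2+|\delta_k|^2).
\]
Use \eqref{eq:square} with $y=0$, together with $|W_k|\le\Lambda a_0$ and Lemma~\ref{lem:real}. After decreasing $a_0$, we get $\E_l\sum_{k>l}|\delta_k|^2\le C$. The increments $\Delta_k'=\Delta_k+\delta_k$ of $V(s)$ therefore also have bounded energy.

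Let $\gamma_k=G_k-G_{k-1}$. Statement (i) says that $\E_{k-1}\varphi_{s_k}(\Delta_k')=0$ and $\E_{k-1}[e^{s_k\Delta_k'}\gamma_k]=0$. Hence
\begin{equation}\label{eq:jetdrift}
|\E_{k-1}\Delta_k'|\le C\,\E_{k-1}|\Delta_k'|^2,\qquad \|\E_{k-1}\gamma_k\|\le C\,\E_{k-1}\big[|\Delta_k'|\,\|\gamma_k\|\big].
\end{equation}
By \eqref{eq:square} and Cauchy--Schwarz, $\Gamma=\E_l\sum_{k>l}\|\gamma_k\|^2$ satisfies $\Gamma\le1+C\sqrt\Gamma$. So $\Gamma\le C$.

Finally, apply \eqref{eq:square} to $U$ with $y=U_i$. By (ii) and \eqref{eq:jetdrift},
\[
\E_i\|U_j-U_i\|^2\le C\,\E_i\sum_{k=i+1}^j\|U_k-U_{k-1}\|^2 .
\]
Summing over the intervals between the levels $k_i$ proves (iii). \hfill$\square$

\section{Solving Hierarchical TERM (Proofs)}\label{app:solving}

\paragraph{Proof of Lemma~\ref{lem:tools}.}
(a) Draw $k\ge0$ with probability $P_k=\gamma(1-\gamma)^k$, and return $\alpha_k\hat Y_1\cdots\hat Y_k/P_k$. The expected number of copies is at most $1/\gamma$. For $k\ge1$, the product rule gives
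\[
\E\|\hat Y_1\cdots\hat Y_k\|^2\le k^2M(\E|\hat y|^2)^{k-1}.
\]
The second moment is thus at most
\[
\frac{A^2}\gamma+\frac{A^2M}{\gamma\rho^2}\sum_{k\ge1}k^2(1-\gamma)^{k-2}.
\]
In particular the output is integrable. By independence, its mean is $\sum_k\alpha_kY^k=F(Y)$.

(b) For $j=0,\dots,J$, let $r_j$ be the median of $O(J)$ independent numbers, each the norm of an average of $\lceil16M\rceil4^j$ copies. By Chebyshev's and Hoeffding's inequalities, we can arrange that
\begin{equation}\label{eq:good}
\big|r_j-\|Y\|\big|\le2^{-j}\quad\text{for all }j
\end{equation}
with probability at least $1-16^{-J}$. Let $j_*$ be the first $j$ with $r_j\ge2^{1-j}$, or $J$ if there is none.

The estimator computes $r_0,r_1,\dots$ in turn. After each stage $j<j_*$, it continues with probability $1/4$ and otherwise returns $0$. At stage $j_*$ it returns $4^{j_*}\bar Y\bar Y'$, where $\bar Y$ and $\bar Y'$ are independent averages of $4^{j_*}$ fresh copies. Stage $j$ is reached with probability at most $4^{-j}$ and uses $O_M(J4^j)$ copies. The expected total is $O_M(J^2)$.

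Condition on all the $r_j$, including those never computed. Stage $j_*$ is reached with probability $4^{-j_*}$. So the conditional mean is $Y^2$, and the conditional second moment is at most
\[
2\cdot4^{j_*}\big(\|Y\|^2+M4^{-j_*}\big)^2 .
\]
This is always $O_M(4^J)$, so the failure of \eqref{eq:good} contributes $O_M(4^{-J})$. If \eqref{eq:good} holds, then $\|Y\|\le\max\{6,\sqrt M\}2^{-j_*}$, and the bound is $O_M(4^{-j_*})$. In that case we also have $j_*=J$ or $\|Y\|\ge2^{-j_*}$. Thus $4^{-j_*}\le\|Y\|^2+4^{-J}$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:core}.}
Take $\kappa_0\le1/2$, so that $\sum_np_n\le2\kappa\le1$. We argue backward over the levels. Suppose that for each $k\ge l$ and each group at level $k$, we can estimate $U_k$ without bias, with variance at most $1$ and expected cost at most $\chi_k$. Here $\chi_k\ge1$ and $\chi_D=1$. By Lemma~\ref{lem:complex}(ii), these estimates have second moment at most $C$.

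Put $\chi'=\max_{l\le k\le r}\chi_k$. The right side of \eqref{eq:identity} involves only the levels $l,\dots,r$. Every recursive call uses fresh randomness, so expected costs multiply even when the number of calls is adaptive.

\emph{The flat term.} We have $|s_l|,|\sigma_I|\le T+2$. The functions $\varphi_{s_l}$, $\exp$ and $\psi_I$ are therefore entire and uniformly bounded on each fixed disc. Lemma~\ref{lem:tools}(a) applies to them with $\rho=2\sqrt M$ and $\gamma=1/2$. In particular, the estimate of $\E_{l-1}\varphi_{s_l}(U_r)$ has second moment at most $C$ and expected cost at most $C\chi_r$.

\emph{The correction.} The jet $L_I$ is a linear combination of deeper jets, with coefficients of total modulus at most $T+3$. Select one term with probability proportional to the modulus of its coefficient, and reweight it. This estimates $L_I$ with one recursive call and bounded second moment. Two calls do the same for $\Delta_IU$.

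Given $X$ and $I\in\cQ_n$, the three factors in Algorithm~\ref{alg} are estimated independently. By Lemma~\ref{lem:tools}, their product is unbiased for $e^{L_I}\psi_I(\Delta_IU)(\Delta_IU)^2$. It has second moment at most $C(\|\Delta_IU\|^2+1/m_n)$ and expected cost at most $C\ell_n^2\chi'$.

The interval $I$ is selected with probability $p_n/m_n$. So the correction is unbiased for the expectation of the double sum in \eqref{eq:identity}. By Lemma~\ref{lem:complex}(iii), its second moment is at most
\[
C\sum_n\frac{m_nb_n'^2}{p_n}\;\E_{l-1}\sum_{I\in\cQ_n}\Big(\|\Delta_IU\|^2+\frac1{m_n}\Big)\le C\sum_nb_n'\sqrt{m_n}\,\ell_n\le C\kappa,
\]
where generations with $b_n'=0$ are omitted. Its expected cost is at most $C\chi'\sum_np_n\ell_n^2\le C\kappa\chi'$. We have thus estimated $\varphi_{s_l}(U_{l-1})$ without bias, with second moment at most $C$ and expected cost at most $C(\chi_r+\kappa\chi')$.

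\emph{Inversion.} Let $x_0=1$ if $t_l\ge0$, and $x_0=0$ otherwise. By \eqref{eq:add}, the jet $Y=\varphi_{s_l}(U_{l-1}-x_0)$ is a known affine function of $\varphi_{s_l}(U_{l-1})$, with bounded coefficients. At the real tilts, $e^{t_l(V_{l-1}(t)-x_0)}$ lies in $[e^{-T},1]$. So by Lemma~\ref{lem:complex}(ii), if $a_0$ is small, the scalar part $y$ of $Y$ satisfies
\[
|s_ly|=\big|e^{s_l(V_{l-1}(s)-x_0)}-1\big|\le1-\gamma_0,\qquad \gamma_0:=e^{-T}/2 .
\]
Also $|y|\le C$. Choose a constant $\rho_0\ge1$ with $|y|\le(1-\gamma_0)\rho_0$, and let $\rho=\min\{\rho_0,1/|s_l|\}$. Then $|y|\le(1-\gamma_0)\rho$ and $1/(T+1)\le\rho\le\rho_0$. The $k$-th Taylor coefficient of $\varphi_{s_l}^{-1}$ has modulus at most $\rho^{1-k}$.

Averaging a constant number of estimates of $Y$ gives $\E|\hat y|^2\le(1-\gamma_0/2)^2\rho^2$. Lemma~\ref{lem:tools}(a) then estimates $U_{l-1}=x_0+\varphi_{s_l}^{-1}(Y)$ without bias. The series gives the correct branch because $s_l(V_{l-1}(s)-x_0)$ has a small imaginary part. A further constant number of repetitions reduces the variance to $1$.

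\emph{Total cost.} We conclude that $\chi_{l-1}\le C_*(\chi_r+\kappa\chi')$, where $C_*=C_*(T)\ge1$. Set $\kappa_0=1/(2C_*)$. If $\chi'\le2C_*\chi_r$, then $\chi_{l-1}\le2C_*\chi_r$ as well. Thus crossing an entire interval of $\cP_0$, whatever its length, multiplies the cost by at most $2C_*$. Hence $\chi_0\le(2C_*)^{m_0}$. \hfill$\square$

\section{Lower Bounds (Proofs)}\label{app:lower}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
We first reduce estimation to testing. Consider two random models for the losses on a growing family of hierarchies. Suppose their objectives converge in probability to limits more than $2\eps$ apart. Take an estimator with expected cost at most $S$, and stop it after $Q=\lfloor20S\rfloor$ samples. It still succeeds with probability at least $2/3-1/20$. On a large enough hierarchy, it therefore distinguishes the models with advantage at least $1/5$.

We may fix its random seed and assume that it inspects exactly $Q$ distinct points. By Pinsker's inequality, the two laws of its observations have Kullback--Leibler divergence at least $2/25$. In particular, $Q\ge1$.

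Let $B_\tau(u)$ be the $\tau$-tilted mean of a Bernoulli$(u)$ variable. For $|\tau|\le T$,
\begin{equation}\label{eq:bern}
B_\tau'(u)=\frac{\varphi_\tau(1)}{1+u(e^\tau-1)}\ge e^{-T}.
\end{equation}
Take $D=1$, let $N\to\infty$, and use independent Bernoulli$(\frac12\pm2e^T\eps)$ losses. The limits are at least $4\eps$ apart, and each observation contributes divergence at most $C\eps^2$. This proves the first bound.

\emph{The two models.} For the second bound, discard every other oscillation, and then keep those with the more common sign. At least a quarter remain, so we may rename their number $m$. We obtain a hierarchy of depth $2m$ following $t$, in which the differences $t_{2i}-t_{2i-1}$ have a common sign and modulus at least $a$. Let every group split into $n$ equal subgroups, so that $N=n^{2m}$.

In the \emph{odd model}, each group at an odd level receives an independent $\mathcal N(0,1/m)$ mark. In the \emph{even model}, the groups at levels $2,4,\dots,2m$ receive such marks instead. For a point $e$, let $H_e$ be the sum of the $m$ marks of the groups containing it. Let $y_e=H_e+w_e$, with independent standard normal noises $w_e$. The loss of $e$ is $\mathbf 1\{y_e>0\}$. We allow the algorithm to observe $y_e$ itself.

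\emph{The values differ.} Consider a random walk with $m$ independent $\mathcal N(0,1/m)$ steps and endpoint $H$. Give it the terminal loss $F=B_{t_{2m}}(\Phi(H))$, where $\Phi$ is the normal distribution function. For $\tau\in[-T,T]^m$, let $v(\tau)$ be the value defined by \eqref{eq:obj} with tilt $\tau_i$ at step $i$.

As $n\to\infty$, $\wJ$ converges in probability to $v(t_1,t_3,\dots,t_{2m-1})$ in the odd model, and to $v(t_2,t_4,\dots,t_{2m})$ in the even model. To see this, work upward from the points. Given the marks of a group and its ancestors, the values of its subgroups are independent, identically distributed and bounded, so the law of large numbers applies. Above the last level, an unmarked level has no effect in the limit, because all subgroups have the same limiting value. In the even model, the last mark and the noise share the tilt $t_{2m}$, so they can be integrated one after the other.

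Let $\Delta_i$ and $\pi$ now refer to this walk, and let $P$ be its untilted law. The proofs of Lemma~\ref{lem:real} and \eqref{eq:square} apply to it unchanged. Differentiating $\E_{i-1}\varphi_{\tau_i}(\Delta_i)=0$ and using \eqref{eq:change} gives
\[
\frac{\partial v}{\partial\tau_i}=\E^\pi\,\E_{i-1}\big[\Delta_i^2\,\psi_{\tau_i,\tau_i}(\Delta_i)\big]\ge c\,\E^\pi\Delta_i^2 .
\]
Put $\mathcal E=\sum_i\E^\pi\Delta_i^2$. Lemma~\ref{lem:real} and \eqref{eq:square} give
\[
\E^\pi(F-v)^2\le C\mathcal E,\qquad \mathrm{KL}(\pi\|P)=\sum_i\tau_i\E^\pi\Delta_i\le C\mathcal E.
\]
Under $P$, the variable $\Phi(H)$ is uniform on $[0,1]$. So \eqref{eq:bern} and Pinsker's inequality yield
\[
e^{-2T}/12\le\operatorname{Var}F\le\E(F-v)^2\le C\mathcal E+\sqrt{C\mathcal E}.
\]
Hence $\mathcal E\ge c$, uniformly in $m$ and $\tau$. Integrating along the segment between the two tilt vectors shows that the two limits differ by at least $ca$.

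\emph{A coupling that depends on the observations.} It remains to prove that the observation densities satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}(p_{\rm odd}\|p_{\rm even})\le\frac{CQ}{m}\log^2(2Q)\log(2Qm).
\end{equation}
The observations $y=(y_1,\dots,y_Q)$ determine the inspected points $e_1,\dots,e_Q$. In either model, the density at $y$ is the prior expectation of $\prod_j\phi(y_j-H_{e_j})$, where $\phi$ is the normal density.

Fix $y$, and let $A_g=\{j:e_j\in g\}$ for each group $g$. For each group $g$ at an odd level, call one subgroup $g'$ with the largest $|A_{g'}|$ \emph{heavy}, breaking ties by a fixed rule. Call the others \emph{light}. Let $K_g$ be the union of the sets $A_{g'}$ over the light subgroups of $g$. Passing to a light subgroup at least halves the number of inspected points. So each $j$ lies in at most $\log_2Q$ of the sets $K_g$.

From odd-model marks $\xi_g$, construct even-model marks as follows. The heavy subgroup of $g$ receives $\xi_g$, and each light subgroup $g'$ receives a fresh mark $\xi'_{g'}$. For fixed $y$, this maps the odd prior to the even prior. It changes $H_{e_j}$ by
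\[
\zeta_j=\sum_{g:\,j\in K_g}\big(\xi'_{g'(j)}-\xi_g\big),
\]
where $g'(j)$ is the subgroup of $g$ containing $e_j$.

From here on, expectations are under the odd model, extended by the fresh marks. Write $w_j=y_j-H_{e_j}$ and $w(A)=\sum_{j\in A}w_j$. Then
\[
\frac{p_{\rm even}(y)}{p_{\rm odd}(y)}=\E\Big[\exp\sum_j\big(w_j\zeta_j-\zeta_j^2/2\big)\,\Big|\,y\Big].
\]
The fresh marks are centered and independent of $(y,\xi)$. So Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\mathrm{KL}(p_{\rm odd}\|p_{\rm even})\le\frac12\E\sum_j\zeta_j^2+\sum_g\E\big[\xi_g\,w(K_g)\big].
\end{equation}

\emph{Removing the heavy subgroups.} The last sum need not vanish, because $K_g$ is chosen adaptively. The posterior log-density of the marks has derivative $-m\xi_g+w(A_g)$ in $\xi_g$. Integration by parts therefore gives
\[
m\,\E[\xi_gw(K_g)\mid y]=\E[w(A_g)w(K_g)\mid y]-|K_g|.
\]
Let $g'$ and $g''$ be two fixed distinct subgroups. The sums $w(A_{g'})$ and $w(A_{g''})$ are the final values of martingales that never move at the same step, so they are orthogonal. Thus $w(A_g)^2-\sum_{g'}w(A_{g'})^2$ has mean zero. Also,
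\[
2w(A_g)w(K_g)=\Big(w(A_g)^2-\sum_{g'}w(A_{g'})^2\Big)+w(K_g)^2+\sum_{g'\text{ light}}w(A_{g'})^2 .
\]
Combining these facts,
\begin{equation}\label{eq:light}
\E[\xi_gw(K_g)]\le\frac1{2m}\E\Big[w(K_g)^2+\sum_{g'\text{ light}}w(A_{g'})^2\Big].
\end{equation}

\emph{Bounding the light subgroups.} Let $g$ range over the visited groups at odd levels, and $g'$ over their visited subgroups. Let $\Xi$ be the maximum of all $m\xi_g^2$ and of all $w(A)^2/|A|$, where $A$ is a nonempty set of the form $A_{g'}$ or $A_g\setminus A_{g'}$.

Index the groups at each level by the order of their first visit. For fixed indices, the membership of $j$ in such a set $A$ is decided before $w_j$ is drawn. The noises selected by each rule, padded with fresh ones, are therefore independent standard normals. Likewise, the mark of a newly visited group is independent of the earlier observations. Hence $\Xi$ is at most the largest of $3mQ^3$ squared standard normals, and $\E\,\Xi\le C\log(2Qm)$.

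Since $\sum_g|K_g|\le Q\log_2Q$, \eqref{eq:light} bounds the last term of \eqref{eq:jensen} by $(Q\log_2Q)\,\E\,\Xi/m$. For the first term,
\[
\E[\zeta_j^2\mid y,\xi]\le\frac{\log_2Q+\Xi\log_2^2Q}{m}.
\]
This proves \eqref{eq:kl}. The divergence must be at least $2/25$, so either $Q\ge m$ or $Q\ge cm/\log^3(2m)$. Since $S\ge Q/20$, the theorem follows. \hfill$\square$

\end{document}
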